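# FISHER RESTORATION FROM NOISY COSINE DATA: COLLAPSE ONTO THE BOUNDARY IN THREE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Fisher information filter, with a fixed penalty constant $C$, for an unblurred image on the cube $(0,\pi)^n$. The cosine coefficients up to frequency $N$ are observed with independent Gaussian errors of bounded level $\sigma_N$. For $n\le2$ the restorations converge whenever $\sigma_N$ does. For $n=3$ they tend to the noise-free restoration if and only if $\sigma_N^2\log N\to0$. If $\sigma_N^2\log N\to\infty$, in particular at any fixed positive noise level, all the mass moves to the boundary, whatever the image. A fraction $\min\{1,C_*/C\}$ of it forms a layer along the twelve edges, where $C_*$ is an absolute constant. For $C\le C_*$ the restorations then converge weakly, in probability, to the uniform distribution on the edges.

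**Key words.** inverse problems, image restoration, Fisher information, eigenvalue optimization, white noise, boundary layers

**AMS subject classifications.** Primary, 49N45; Secondary, 60H25, 35J10

## 1. Introduction

This paper concerns the response of a nonlinear inverse filter to a growing number of noisy measurements. The filter is based on the Fisher information
$$\mathcal I(u)=\int_\Omega\frac{|\nabla u|^2}{u}\,dx=4\int_\Omega|\nabla\sqrt u|^2\,dx,$$
which is $+\infty$ unless $u\ge0$ and $\sqrt u\in H^1(\Omega)$. It was studied in one dimension in [2, 3]. Noll [15] carried it over to higher dimensions. He showed that the restored image is the squared ground state of a Neumann Schrödinger operator, whose potential solves an eigenvalue optimization problem. In [15] the measurements stay fixed while the mesh is refined. Let us instead refine the measurements.

*Example* 1.1 (denoising from cosine coefficients). Let $\Omega=(0,\pi)^n$ with $n\le3$, and let $e_k$, $k\in\mathbb N_0^n$, be the products $\prod_i\cos k_ix_i$, normalized in $L^2(\Omega)$. The unknown image $u^\dagger\in L^2(\Omega)$ is nonnegative and has mass $1$. We observe
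$$b_k=\langle u^\dagger,e_k\rangle+\sigma_Ng_k,\qquad0<|k|\le N,$$
where the $g_k$ are independent standard normal variables. For a fixed $C>0$, the penalty model of [15, sect. 4] returns the solution $u_N$ of
$$(\mathrm P_N)\qquad\text{minimize }\ \mathcal I(u)+\frac C2\sum_{0<|k|\le N}\big(\langle u,e_k\rangle-b_k\big)^2\quad\text{subject to }\int_\Omega u=1.$$
Does $u_N$ settle down as $N\to\infty$? □

*Example* 1.2 (the linear filter). Replace $\mathcal I(u)$ by $\int|\nabla u|^2$ and drop the sign constraint. The restoration then has coefficients $Cb_k/(C+2|k|^2)$. Since $\sum|k|^{-4}<\infty$ for $n\le3$, it converges in $L^2$ at any fixed noise level, and it has the noise-free limit whenever $\sigma_N\to0$. Additional noisy coefficients are simply damped. □

The Fisher filter has the same stability for $n\le2$ (Theorem 2.2). For $n=3$ it does not. With $\sigma_N$ bounded, its behavior is governed by
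$$\kappa=\kappa_N=\frac{C^2\sigma_N^2\log N}{128\pi}.\tag{1.1}$$

- If $\kappa\to\beta<\infty$, then $u_N$ converges in probability to the solution of the noise-free program with an added reward $4\beta\int_{\partial\Omega}u$ for brightness at the boundary (Theorem 4.2). This limit differs from the noise-free one when $\beta>0$.
- If $\kappa\to\infty$, the mass in the interior tends to zero in probability. A fraction $\min\{1,C_*/C\}$ of the total forms a deterministic layer of width $1/\kappa$ along the edges, with a profile independent of $u^\dagger$ (Theorem 5.2).

The reason is that the data enter the eigenvalue problem as a random potential, which lowers the eigenvalue at second order. The part of this shift that is constant in space is absorbed by the multiplier of the mass constraint. Near a Neumann boundary the shift is larger, and in three dimensions the excess diverges.

Regularization in white noise has been analyzed in [5, 10]. The work closest to ours, however, comes from stochastic PDE. Gerencsér and Hairer [8] discovered the divergent boundary term. They proved that the parabolic Anderson model on a three-dimensional cube, with noise mollified at scale $\varepsilon$, converges once a Robin counterterm $|\log\varepsilon|/(8\pi)$ is imposed. The constant in (1.1) is theirs, up to scaling. For the $\Phi^4_3$ equation they also found the limit without a counterterm: there the induced boundary term is repulsive, and it produces Dirichlet conditions.

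The Fisher filter has no counterterm, and its induced boundary term is attractive. The mass constraint and the data term then decide where the mass goes. For the linear Robin problem with a large attractive parameter, the lowest energy is governed by the corners [4, 11]. Here the data term moves the mass from the corners to the edges, whose capacity turns out to be finite. To our knowledge, neither the failure of the filter nor this edge limit has been described before.

We use the exponential substitution of Hairer and Labbé [9], applied to quadratic forms as in [14]. The result for $n\le2$ is included for contrast and follows known lines; cf. [6, 13, 14]. No result from the theory of singular stochastic PDE is needed in our proofs.

Section 2 gives the variational setting and treats $n\le2$. Sections 3 and 4 reduce the three-dimensional program to a deterministic one, which is analyzed for large $\kappa$ in section 5. Section 6 discusses practical consequences and limitations. We write $\|\cdot\|_p$ for $L^p$ norms and $\|\cdot\|$ for the $L^2$ norm. Constants implied by $\lesssim$ may depend on $C$, $u^\dagger$, and $\sup\sigma_N$, but not on $N$.

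## 2. Variational setting

Let $S_N$ be the orthogonal projection onto the span of the $e_k$ with $|k|\le N$. Put
$$\gamma=C/4,\qquad s=\gamma\sigma_N,\qquad\xi=s\sum_{0<|k|\le N}g_ke_k,$$
so that $\kappa=s^2\log N/(8\pi)$. Substitute $u=v^2$ and expand the squares. Up to a factor $4$ and an additive constant, $(\mathrm P_N)$ becomes the problem of minimizing
$$E_N(v)=\int|\nabla v|^2-\int\xi v^2+\frac\gamma2\|S_N(v^2-u^\dagger)\|^2\quad\text{over }v\in H^1(\Omega),\ \|v\|=1.\tag{2.1}$$
A nonnegative minimizer exists by the direct method. The inequality
$$\big|\nabla(f^2+g^2)^{1/2}\big|^2\le|\nabla f|^2+|\nabla g|^2\tag{2.2}$$
shows that weighted Dirichlet integrals of $\sqrt u$ are convex in $u$. Hence all solutions have the same $S_Nu$. Their square roots are then ground states of one Neumann operator, $-\Delta-\xi+\gamma S_N(u-u^\dagger)$, so $u_N$ is unique.

For $\beta\ge0$ define
$$B_\beta(w)=\int_\Omega|\nabla w|^2-\beta\int_{\partial\Omega}w^2,\qquad J_\beta(w)=B_\beta(w)+\frac\gamma2\|w^2-u^\dagger\|^2.$$
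The minimum of $J_\beta$ on $\{\|w\|=1\}$ is attained, say at $\sqrt{u^\beta}$. Applying (2.2) at the midpoint of $w^2$ and $u^\beta$ gives
$$\frac\gamma4\|w^2-u^\beta\|^2\le J_\beta(w)-\min J_\beta\qquad(\|w\|=1).\tag{2.3}$$
Thus $u^\beta$ is the unique density minimizing $\mathcal I(u)-4\beta\int_{\partial\Omega}u+\frac C2\|u-u^\dagger\|^2$. We call $u^0$ the *noise-free restoration*.

**Lemma 2.1.** *Let $X$ be a finite combination of the $e_k$, let $w\in H^1(\Omega)$, and put $v=e^Xw$. Then*
$$\int|\nabla v|^2+\int v^2\Delta X=\int e^{2X}\big(|\nabla w|^2-|\nabla X|^2w^2\big).$$

*Proof.* We have $|\nabla v|^2=e^{2X}\big(|\nabla w|^2+\nabla X\cdot\nabla(w^2)+|\nabla X|^2w^2\big)$. Integrate the middle term by parts, using that the normal derivative of $X$ vanishes. □

**Theorem 2.2.** *Let $n\le2$ and $\sigma_N\to\sigma\in[0,\infty)$. Then $u_N$ converges almost surely in $L^2(\Omega)$. If $\sigma=0$, the limit is $u^0$.*

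*Proof.* We extend functions evenly to the torus $\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$.

1) Let $Y_N=\sum_{0<|k|\le N}g_k|k|^{-2}e_k$. Since $\sum|k|^{-5/2}<\infty$, we have $\mathbb E|Y_N(x)-Y_N(y)|^2\lesssim|x-y|^{3/2}$. By equivalence of Gaussian moments, the martingale $Y_N$ is bounded in $L^{16}(\mathbb P;W^{2/3,16})$. It therefore converges almost surely in that reflexive Sobolev space, and hence in $C^{1/2}$.

2) Write $[k]=(|k_1|,\dots,|k_n|)$. The $j$th Fourier coefficient of $|\nabla Y_N|^2$ is a sum over $k\in\mathbb Z^n\setminus\{0,j\}$ of terms $g_{[k]}g_{[j-k]}$ with weights $O(|k|^{-1}|j-k|^{-1})$. Each pair of Gaussians occurs boundedly often, so the variance is
$$\lesssim\sum_k|k|^{-2}|j-k|^{-2}\lesssim(1+|j|)^{-2}\log(2+|j|).$$
Thus the martingale $|\nabla Y_N|^2-\mathbb E|\nabla Y_N|^2$ is bounded in $L^2(\mathbb P;H^{-1/4})$ and converges almost surely.

Only terms with $[k]=[j-k]$ contribute to the mean. This condition says that, for each $i$, either $j_i=0$ or $k_i=j_i/2$. For $j\ne0$ the absolute sum of these terms is $O(|j|^{-1})$ on the coordinate axes and $O(|j|^{-2})$ elsewhere, which is square summable. Let $c_N$ be the spatial average of $\mathbb E|\nabla Y_N|^2$. It follows that $Z_N=|\nabla Y_N|^2-c_N$ converges almost surely in $H^{-1/4}$.

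3) Fix such a realization and put $X_N=sY_N$. By Lemma 2.1, for $\|e^{X_N}w\|=1$,
$$E_N(e^{X_N}w)+s^2c_N=\int e^{2X_N}|\nabla w|^2-s^2\langle Z_N,e^{2X_N}w^2\rangle+\frac\gamma2\|S_N(e^{2X_N}w^2-u^\dagger)\|^2.\tag{2.4}$$
Multiplication by a $C^{1/2}$ function is bounded on $H^{1/4}$, and $W^{1,3/2}$ embeds compactly in $H^{1/4}$. Moreover,
$$\|w^2\|_{W^{1,3/2}}\lesssim\|w\|_6\|w\|_{H^1}\lesssim\|w\|^{1/3}\|w\|_{H^1}^{5/3}.$$
The right side of (2.4) is therefore coercive uniformly in $N$. Comparison with constant functions shows that the minimizers $w_N=e^{-X_N}\sqrt{u_N}$ are bounded in $H^1$.

Along a weakly convergent subsequence, the first term of (2.4) is lower semicontinuous, while the other terms and the constraint converge. Any competitor for the limit problem becomes a competitor for (2.4) after multiplication by a factor tending to $1$. So each weak limit $w\ge0$ minimizes the limit of (2.4). That functional is strictly convex in $w^2$, hence $w$ is unique, and $u_N$ converges in $L^2$. For $\sigma=0$ the limit functional is $J_0$. □

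## 3. Averaging the noise

*From now on $n=3$, the sequence $\sigma_N$ is bounded, and $\kappa\to\beta\in[0,\infty]$.* All arguments apply equally along a subsequence of $N$. Put
$$\Lambda=1+\kappa,\qquad\|w\|_\Lambda^2=\|\nabla w\|^2+\Lambda^2\|w\|^2.$$
If $\beta<\infty$, then $s\to0$, and otherwise $\Lambda\to\infty$. In both cases
$$s\Lambda^{-a}\to0\quad\text{for every }a>0.\tag{3.1}$$
We call a sequence of quadratic forms *negligible* if it is bounded in modulus by $\varepsilon_N\|w\|_\Lambda^2$ on $H^1(\Omega)$, with $\varepsilon_N\to0$ in probability.

The Gagliardo–Nirenberg inequality gives $\|w\|_p\lesssim\Lambda^{1/2-3/p}\|w\|_\Lambda$ for $2\le p\le6$. Together with Hölder's inequality and the trace inequality $\int_{\partial\Omega}w^2\lesssim\|w\|\|w\|_{H^1}$, this yields
$$\begin{gathered}\int_{\partial\Omega}w^2\lesssim\Lambda^{-1}\|w\|_\Lambda^2,\qquad\int|f|w^2\lesssim\Lambda^{-2/7}\|f\|_{7/4}\|w\|_\Lambda^2,\\ \int|F||\nabla(w^2)|\lesssim\Lambda^{-5/8}\|F\|_8\|w\|_\Lambda^2.\end{gathered}\tag{3.2}$$

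Let $L=\kappa^{1/2}$, which is less than $N$ for large $N$. Define
$$X=s\sum_{L<|k|\le N}\frac{g_k}{|k|^2}e_k,\qquad G(z)=\frac1{(2\pi)^3}\sum_{k\in\mathbb Z^3,\ L<|k|\le N}\frac{e^{ik\cdot z}}{|k|^4}.$$
Then $\xi=-\Delta X+\xi_L$, where $\xi_L=s\sum_{0<|k|\le L}g_ke_k$. The product formula for cosines gives
$$K(x,y):=\mathbb E\,X(x)X(y)=s^2\sum_{\tau\in\{\pm1\}^3}G(x-\tau y),\tag{3.3}$$
where $\tau$ acts coordinatewise. Let $|z|_*$ be the distance from $z$ to $2\pi\mathbb Z^3$.

**Lemma 3.1.** *We have $|G|+|\nabla G|\lesssim1$ and $|\nabla^2G(z)|\lesssim(|z|_*+N^{-1})^{-1}$. Consequently, for $x,y\in\Omega$,*
$$|K|+|\nabla_xK|\lesssim s^2,\qquad|\nabla_x\nabla_yK|\lesssim s^2M(x,y),\qquad M(x,y):=(|x-y|+N^{-1})^{-1}.$$

*Proof.* The bound on $G$ is immediate. Write $G=\sum_jG_j$ by means of a smooth radial partition of unity, with $G_j$ carrying the frequencies $|k|\asymp2^j$. For $r=1,2$ the coefficients of $\nabla^rG_j$ are $O(2^{j(r-4)})$, so $|\nabla^rG_j|\lesssim2^{j(r-1)}$.

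Choose a coordinate $l$ with $|e^{iz_l}-1|\gtrsim|z|_*$ and sum by parts in $k_l$. There are $O(2^{2j})$ relevant lattice lines, and each meets the shell $L<|k|\le N$ in at most two intervals. The coefficients therefore have variation $O(2^{j(r-4)})$ on each line. This gives
$$|\nabla^rG_j(z)|\lesssim2^{j(r-1)}(2^j|z|_*)^{-1}.$$
All but a bounded number of the nonzero pieces are unaffected by the cutoffs at $L$ and $N$. For these we may sum by parts twice, which improves the last factor to $(2^j|z|_*)^{-2}$. Summation over $j$ gives $|\nabla^2G|\lesssim\min\{N,|z|_*^{-1}\}$.

Since $\nabla G_j(0)=0$, we also have $|\nabla G_j(z)|\lesssim\min\{2^j|z|_*,(2^j|z|_*)^{-1}\}$, and this has a bounded sum. The estimates for $K$ follow from (3.3), because $|x-\tau y|_*\ge|x-y|$ on $\Omega\times\Omega$. □

**Lemma 3.2.** *Both $\|X\|_\infty$ and $\Lambda^{-2}\|\xi_L\|_\infty$ tend to zero in probability.*

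*Proof.* Since $|e_k(x)-e_k(y)|^2\lesssim(|k||x-y|)^{1/2}$, we have
$$\mathbb E|X(x)-X(y)|^2\lesssim s^2(1+L)^{-1/2}|x-y|^{1/2}.$$
Also $\mathbb EX(x)^2\lesssim s^2(1+L)^{-1}$. Gaussian moments and the embedding $W^{1/5,16}\subset L^\infty$ give $\mathbb E\|X\|_\infty\lesssim s\Lambda^{-1/8}$. Counting terms gives $\mathbb E\|\xi_L\|_\infty\lesssim sL^3\le s\Lambda^{3/2}$. Now use (3.1). □

By Lemma 2.1, it remains to understand the potential $e^{2X}|\nabla X|^2$. We begin with the mean of $|\nabla X|^2$, which carries the boundary term.

**Lemma 3.3.** *Write $\mathbb E|\nabla X(x)|^2=c+q(x)$, where $c=-s^2\Delta G(0)$. Then*
$$\int_\Omega qw^2-\kappa\int_{\partial\Omega}w^2$$
*is negligible, and $\int|q|w^2\lesssim\|w\|_\Lambda^2$.*

*Proof.* By (3.3),
$$\mathbb E|\nabla X(x)|^2=-s^2\sum_\tau\sum_i\tau_i(\partial_i^2G)(x-\tau x).$$
The identity $\tau=(1,1,1)$ contributes $c$.

Let $\Sigma$ be the union of the edges of $\Omega$. By Lemma 3.1, terms with at least two reflections are $O(s^2/\operatorname{dist}(x,\Sigma))$. Their $L^{7/4}$ norm is $O(s^2)$, so they are negligible by (3.1) and (3.2).

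The three single reflections contribute $s^2\sum_ih(x_i)$, where
$$h(t)=(\partial_1^2G-\partial_2^2G-\partial_3^2G)(2t,0,0).$$
We have $h(\pi-t)=h(t)$, and $|h(t)|\lesssim(t+N^{-1})^{-1}$ on $[0,\pi/2]$. Only the frequencies with $k_1=0$ survive integration over $(0,\pi)$, so
$$\int_0^{\pi/2}h=\frac\pi2\,\frac1{(2\pi)^3}\sum_{k'\in\mathbb Z^2,\ L<|k'|\le N}\frac1{|k'|^2}=\frac{\log N}{8\pi}+O(\log(2+L)).$$
Put $h_1(t)=\int_t^{\pi/2}h$. Then $|h_1(t)|\lesssim\log(\pi/t)$, so $h_1$ is bounded in $L^8$. For absolutely continuous $f$,
$$\int_0^{\pi/2}hf=f(0)\int_0^{\pi/2}h+\int_0^{\pi/2}h_1f'.$$
Apply this to $f=w^2$ along the normals to each of the six faces. By (3.2), the single reflections contribute $\kappa\int_{\partial\Omega}w^2$, with an error
$$\lesssim s^2\big(\Lambda^{-1}\log(2+L)+\Lambda^{-5/8}\big)\|w\|_\Lambda^2.$$
This is negligible by (3.1). The same computation with $(t+N^{-1})^{-1}$ in place of $h$ proves the last assertion. □

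**Lemma 3.4.** *Let $Z=e^{2X}(|\nabla X|^2-\mathbb E|\nabla X|^2)$. Then $\int Zw^2$ is negligible.*

*Proof.* a) Let $z\in\Omega$, and let $f$ be deterministic with $|f(x)|\le|x-z|^{-2}$. We claim that
$$\mathbb E\Big(\int Zf\Big)^8\lesssim\big(s^2\sqrt{\log N}\big)^8.\tag{3.4}$$
Fix points $x_1,\dots,x_8\in\Omega$. Put $\Theta=2\sum_jX(x_j)$, $Y_i=\nabla X(x_i)$, and $\eta_i=\mathbb E\,\Theta Y_i$. Lemma 3.1 gives $\mathbb E\Theta^2\lesssim1$ and $|\eta_i|\lesssim s^2$. Tilting the Gaussian law by $e^\Theta$ shifts $Y_i$ by $\eta_i$, so
$$\mathbb E\prod_iZ(x_i)=e^{\mathbb E\Theta^2/2}\ \mathbb E\prod_i\Big[\big(|Y_i|^2-\mathbb E|Y_i|^2\big)+2\eta_i\cdot Y_i+|\eta_i|^2\Big].$$

Expand by Wick's formula. The centering removes all pairings within a single factor. Each term is thus indexed by a loopless multigraph on eight vertices with all degrees at most two. An edge $ij$ contributes $O(s^2M(x_i,x_j))$. Assigning one factor $s$ to each end of an edge, vertices of degrees $2,1,0$ carry $s^2,s^3,s^4$, respectively. Since $s$ is bounded, the term is
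$$\lesssim s^{16}\prod_{\text{edges }ij}M(x_i,x_j).$$

Let $\mathcal M$ be the operator with kernel $M$ on $L^2(\Omega,|f|\,dx)$. The measure $|f|\,dx$ has bounded mass. The identity $\int_{\mathbb R^3}|y|^{-2}|y+t|^{-2}dy=\mathrm{const}\cdot|t|^{-1}$ gives
$$\|\mathcal M\|_{\mathrm{HS}}^2\lesssim\int_{|t|\le\pi\sqrt3}\frac{dt}{|t|\,(|t|+N^{-1})^2}\lesssim\log N.$$
The components of the multigraph are cycles, including double edges, and paths, including isolated vertices. Integrate against $\prod_i|f(x_i)|\,dx_i$. A cycle on $r\ge2$ vertices gives $\operatorname{tr}\mathcal M^r\le\|\mathcal M\|_{\mathrm{HS}}^r$. A path on $r$ vertices gives $\langle1,\mathcal M^{r-1}1\rangle\lesssim\|\mathcal M\|_{\mathrm{HS}}^{r-1}$. This proves (3.4).

b) Let $\psi$ be smooth, with mean value $\bar\psi$ on $\Omega$. Averaging the fundamental theorem of calculus over the segments issuing from $x$ gives $\psi(x)-\bar\psi=\int_\Omega\Gamma(x,z)\cdot\nabla\psi(z)\,dz$, where
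$$\Gamma(x,z)=\frac{x-z}{|\Omega|}\int_0^1\mathbf 1_\Omega\Big(x+\frac{z-x}t\Big)\frac{dt}{t^4},\qquad|\Gamma(x,z)|\lesssim|x-z|^{-2}.$$
Put $F(z)=\int Z(x)\Gamma(x,z)\,dx$. By Fubini's theorem and density,
$$\int Zw^2=\frac{\|w\|^2}{|\Omega|}\int Z+\int F\cdot\nabla(w^2)\qquad(w\in H^1).$$
By (3.4), both $|\int Z|$ and $\|F\|_8$ have expectation $\lesssim s^2\sqrt{\log N}\lesssim s\Lambda^{1/2}$. Hence (3.2) gives $|\int Zw^2|\le\varepsilon_N\|w\|_\Lambda^2$ with $\mathbb E\varepsilon_N\lesssim s\Lambda^{-1/8}\to0$. □

**Proposition 3.5.** *With $v=e^Xw$, the following form in $w$ is negligible:*
$$\int|\nabla v|^2-\int\xi v^2+c\int v^2-B_\kappa(w).$$

*Proof.* By Lemma 2.1, the form equals
$$\int(e^{2X}-1)\big(|\nabla w|^2-qw^2\big)-\Big(\int qw^2-\kappa\int_{\partial\Omega}w^2\Big)-\int Zw^2-\int\xi_Le^{2X}w^2.$$
Each term is negligible by Lemmas 3.2–3.4. □

## 4. Removing the randomness

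To prove convergence in probability, it suffices to show that every subsequence has a further subsequence converging almost surely. We may therefore assume that the random errors in Lemma 3.2 and Proposition 3.5 tend to zero almost surely. We fix a realization, and the symbols $o$ and $O$ now refer to it.

**Proposition 4.1.** *Let $w_N$ be the $L^2$ normalization of $e^{-X}\sqrt{u_N}$. Then $u_N=(1+o(1))w_N^2$ uniformly on $\Omega$, and*
$$\|w_N\|_\Lambda+\|w_N^2\|=O(\Lambda),\qquad J_\kappa(w_N)\le\min J_\kappa+o(\Lambda^2).$$

*Proof.* For $\|w\|=1$ put $v(w)=e^Xw/\|e^Xw\|$. This is a bijection of the constraint set in (2.1), and $v(w)=(1+o(1))w$ uniformly. In particular, the first assertion holds. Since $|B_\kappa(w)|\lesssim\|w\|_\Lambda^2$, Proposition 3.5 gives
$$E_N(v(w))+c=B_\kappa(w)+o(1)\|w\|_\Lambda^2+\frac\gamma2\|S_N(v(w)^2-u^\dagger)\|^2.\tag{4.1}$$
The trace inequality gives
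$$B_\kappa(w)\ge\tfrac12\|w\|_\Lambda^2-O(\Lambda^2).\tag{4.2}$$

Suppose that $\|w\|_\Lambda=O(\Lambda)$. After even extension, the embedding $W^{1,3/2}(\mathbb T^3)\subset H^{1/2}(\mathbb T^3)$ shows that
$$\|(1-S_N)w^2\|\lesssim N^{-1/2}\|w\|_6\|w\|_{H^1}=O(N^{-1/2}\Lambda^2)=o(1),$$
because $\Lambda\lesssim\log N$. As $S_Nu^\dagger\to u^\dagger$, it follows that
$$\big\|S_N(v(w)^2-u^\dagger)-(w^2-u^\dagger)\big\|=o(1+\|w^2\|).\tag{4.3}$$

For constant $w$, the right side of (4.1) is $O(\Lambda^2)$. Since $w_N$ minimizes that expression, (4.2) gives $\|w_N\|_\Lambda=O(\Lambda)$ and $\|S_N(u_N-u^\dagger)\|=O(\Lambda)$. Then (4.3) gives $\|w_N^2\|=O(\Lambda)$.

The minimizer of $J_\kappa$ obeys the same two bounds, again by (4.2) and comparison with a constant. For any $w$ obeying them, (4.1) and (4.3) show that $E_N(v(w))+c=J_\kappa(w)+o(\Lambda^2)$. Comparing the two minimizers finishes the proof. □

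**Theorem 4.2.** *Let $n=3$ and $\kappa_N\to\beta<\infty$. Then $u_N\to u^\beta$ in $L^2(\Omega)$, in probability. Moreover, $u^\beta\ne u^0$ when $\beta>0$.*

*Proof.* 1) Here $\Lambda$ is bounded, and $J_\kappa\to J_\beta$ uniformly on bounded subsets of $H^1$. Proposition 4.1 gives $J_\beta(w_N)\to\min J_\beta$. The convergence follows from (2.3).

2) The function $w=\sqrt{u^0}$ solves a Neumann problem $\Delta w=Vw$ with $V\in L^2$. Its even periodic extension solves such an equation on $\mathbb R^3$. Nonzero nonnegative weak solutions with $V\in L^p_{\rm loc}$, $p>3/2$, are continuous and strictly positive by Harnack's inequality [1]. Thus $w>0$ on $\overline\Omega$.

If $w$ also minimized $J_\beta$, subtracting the two Euler equations would give
$$\beta\int_{\partial\Omega}w\psi=\mu\int_\Omega w\psi\qquad(\psi\in H^1)$$
for some constant $\mu$. Compactly supported $\psi$ force $\mu=0$, and then $\psi=1$ forces $\beta=0$. □

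## 5. Concentration on the edges

We now let $\kappa\to\infty$. Near an edge, the cross section of the cube, magnified by $\kappa$, becomes the quadrant $Q=(0,\infty)^2$. For $\varphi\in H^1(Q)$ and $1\le\nu\le2$ put
$$B(\varphi)=\int_Q|\nabla\varphi|^2-\int_{\partial Q}\varphi^2,\qquad\Phi_\nu(\varphi)=B(\varphi)+\nu\|\varphi\|^2+\frac12\int_Q\varphi^4.$$

On the half-line, the form $\int f'^2-f(0)^2$ has the eigenfunction $\sqrt2e^{-t}$ with eigenvalue $-1$. It has no other negative spectrum, since it is nonnegative when $f(0)=0$. Let $\Pi_1,\Pi_2$ be the projections onto this eigenfunction in the variables $y_1,y_2$, and let $\psi_0=2e^{-y_1-y_2}$. Then $B(\varphi)\ge-\|\Pi_1\varphi\|^2-\|\Pi_2\varphi\|^2$, which may be written as
$$B(\varphi)+\|\varphi\|^2+\langle\varphi,\psi_0\rangle^2\ge\|(1-\Pi_1)(1-\Pi_2)\varphi\|^2.\tag{5.1}$$

The main point of the next lemma is that the mass remains finite at $\nu=1$. The use of a linearly growing multiplier for this purpose is modeled on Lieb's bound for the charge of an ion [12].

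**Lemma 5.1.** *For $1\le\nu\le2$ the functional $\Phi_\nu$ has a unique nonnegative minimizer $\varphi_\nu\in H^1(Q)$. Its mass $\rho(\nu)=\|\varphi_\nu\|^2$ is continuous and nonincreasing on $[1,2]$, positive for $\nu<2$, and zero at $\nu=2$. Moreover,*
$$B(\varphi_\nu)+\nu\rho(\nu)=-\int\varphi_\nu^4,\tag{5.2}$$
$$B(\psi)+\nu\|\psi\|^2+\int\varphi_\nu^2\psi^2\ge0\quad\text{for all }\psi\in H^1(Q).\tag{5.3}$$

*Proof.* a) Write
$$\Phi_\nu(\varphi)=\big[B(\varphi)+\|\varphi\|^2+\langle\varphi,\psi_0\rangle^2\big]+(\nu-1)\|\varphi\|^2+\tfrac12\|\varphi\|_4^4-\langle\varphi,\psi_0\rangle^2.$$
The first three terms are nonnegative and weakly lower semicontinuous. The last is weakly continuous and is $O(\|\varphi\|_4^2)$. On $\{\Phi_\nu\le0\}$ we therefore have $\|\varphi\|_4\lesssim1$ and $(\nu-1)\|\varphi\|^2\lesssim1$. The trace inequality gives $\|\nabla\varphi\|\lesssim\|\varphi\|$ there. Hence a nonnegative minimizer exists for $\nu>1$.

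For every $\nu$, uniqueness follows from strict convexity in $\varphi^2$. Since $B\ge-2\|\cdot\|^2$, with equality at $\psi_0$, a minimizer vanishes exactly when $\nu=2$.

b) Let $\nu>1$ and $\varphi=\varphi_\nu$. For $0<\varepsilon\le\sqrt{\nu-1}$ put
$$A_\varepsilon(t)=te^{-\varepsilon t}+e^{-2t},\qquad\psi(y)=A_\varepsilon(y_1)e^{-y_2}.$$
The outward normal derivative of $\psi$ equals $\psi$ on $\partial Q$. Also $A_\varepsilon''\le\varepsilon^2A_\varepsilon+4e^{-2t}$, so $(-\Delta+\nu)\psi\ge-4e^{-2y_1-y_2}$. Testing the Euler equation with $\psi$ gives
$$\int\varphi^3A_\varepsilon(y_1)e^{-y_2}\le4\int\varphi\,e^{-2y_1-y_2}\lesssim\|\varphi\|_4\lesssim1.$$
Let $\varepsilon\downarrow0$. Since $\int_0^\infty A_0^{-2}<\infty$, two applications of Hölder's inequality yield
$$\|\Pi_2\varphi\|^2\le2\int\Big(\int\varphi^3e^{-y_2}dy_2\Big)^{2/3}dy_1\le2\Big(\int\varphi^3A_0(y_1)e^{-y_2}\Big)^{2/3}\Big(\int A_0^{-2}\Big)^{1/3}\lesssim1.$$
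The same bound holds for $\Pi_1\varphi$. Since $B(\varphi)+\|\varphi\|^2\le\Phi_\nu(\varphi)\le0$, inequality (5.1) bounds $(1-\Pi_1)(1-\Pi_2)\varphi$. Thus $\varphi_\nu$ is bounded in $L^2$, and hence in $H^1$, uniformly for $1<\nu\le2$.

c) Suppose $\nu_j>1$ and $\nu_j\to\nu\in[1,2]$. By b), $\varphi_{\nu_j}$ is a bounded minimizing sequence for $\Phi_\nu$, and its weak limits are minimizers. This gives existence at $\nu=1$. If $\nu>1$, each lower semicontinuous term in a) must converge, so $\rho(\nu_j)\to\rho(\nu)$.

Comparing the minimizers for two values of $\nu$ shows that $\rho$ is nonincreasing. Together with $\rho(1)\le\liminf_{\nu\downarrow1}\rho(\nu)$, this gives continuity at $1$.

Identity (5.2) is the Euler equation tested with $\varphi_\nu$. For (5.3), compare $\varphi_\nu$ with $(\varphi_\nu^2+t\psi^2)^{1/2}$, use (2.2), and let $t\downarrow0$. □

We can now define the critical penalty and the edge fraction:
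$$C_*=48\pi\rho(1)\in(0,\infty),\qquad\theta=\min\{1,C_*/C\}.$$
If $C\ge C_*$, let $\nu=1$. Otherwise choose $\nu\in(1,2)$ with $\rho(\nu)=C/(48\pi)$. In both cases
$$\frac{12\pi}\gamma\rho(\nu)=\theta,\qquad(\nu-1)(1-\theta)=0.\tag{5.4}$$
Write $\varphi=\varphi_\nu$. By uniqueness, $\varphi$ is symmetric in its two arguments.

For each edge $\ell$ we use coordinates $(y,t)$ on $\Omega$, where $y=(y_1,y_2)$ gives the distances to the two adjacent faces and $t$ runs along $\ell$. Put
$$U_\ell=\frac{\kappa^2}\gamma\varphi(\kappa y)^2,\qquad U=\sum_\ell U_\ell.$$
Let $\lambda_\Sigma$ be normalized length measure on the union $\Sigma$ of the edges. Then $U\,dx\to\theta\lambda_\Sigma$ weakly on $\overline\Omega$.

**Theorem 5.2.** *Let $n=3$, let $\sigma_N$ be bounded, and suppose $\kappa=\kappa_N\to\infty$. For every $u^\dagger$ and every $C>0$, the following hold in probability.*

1. *The mass of $u_N$ at distance greater than $2\kappa^{-4/5}$ from $\partial\Omega$ tends to zero.*
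2. *$\|u_N-U\|/\|U\|\to0$.*
3. *For each $R>0$, the restriction of $u_N\,dx$ to $\Sigma_R=\{x\in\Omega:\operatorname{dist}(x,\Sigma)<R/\kappa\}$ converges weakly to $\theta_R\lambda_\Sigma$. Here $\theta_R=\frac{12\pi}\gamma\int_{|y|<R}\varphi^2$ increases to $\theta$ as $R\to\infty$.*
4. *If $C\le C_*$, then $\|u_N-U\|_1\to0$ and $u_N\,dx\to\lambda_\Sigma$ weakly.*

*Proof.* Put $\delta=\kappa^{-4/5}$ and $\tilde J(w)=B_\kappa(w)+\frac\gamma2\|w^2\|^2$. Whenever $\|w^2\|=O(\kappa)$, we have $J_\kappa(w)=\tilde J(w)+O(\kappa)$.

The twelve sets $\{y\in(0,2\delta)^2,\ 2\delta<t<\pi-2\delta\}$ are disjoint. Since $\delta\to0$ and $\kappa\delta\to\infty$, the $L^2$ norm of each $U_\ell$ outside its own set is $o(\kappa)$. Hence
$$\frac\gamma2\|U\|^2=\frac{6\pi\kappa^2}\gamma\int_Q\varphi^4+o(\kappa^2).\tag{5.5}$$

a) *Upper bound.* Choose $\tilde\varphi\in H^1(Q)$ with bounded support and mass $\rho(\nu)$, close to $\varphi$ in $H^1$. Choose $\zeta\in C_c^\infty(0,\pi)$ with $\int\zeta^2=\pi$ and $\int\zeta^4$ close to $\pi$. Along each edge place the function $\gamma^{-1/2}\kappa\,\tilde\varphi(\kappa y)\zeta(t)$.

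For large $\kappa$ these functions have disjoint supports. Their total mass is $\theta$, and their contribution to $\kappa^{-2}\tilde J$ tends to a number arbitrarily close to
$$\frac{12\pi}\gamma\Big(B(\varphi)+\frac12\int\varphi^4\Big)=-\nu\theta-\frac{6\pi}\gamma\int\varphi^4,$$
by (5.2) and (5.4).

If $\theta<1$, put the remaining mass on a face by adding $(1-\theta)^{1/2}\kappa^{1/2}f(\kappa x_1)\zeta_1(x_2,x_3)$. Here $f$ has bounded support and is $H^1$-close to $\sqrt2e^{-t}$, while $\zeta_1\in C_c^\infty((0,\pi)^2)$, and both have $L^2$ norm $1$. For large $\kappa$ this piece is disjoint from the others. Its quartic term is $O(\kappa)$, so its contribution to $\kappa^{-2}\tilde J$ tends to a number arbitrarily close to $-(1-\theta)=-\nu(1-\theta)$.

The resulting trial function has $\|w\|=1$ and $\|w^2\|=O(\kappa)$. Letting first $\kappa\to\infty$ and then improving the approximations, we obtain
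$$\min J_\kappa\le-\nu\kappa^2-\frac\gamma2\|U\|^2+o(\kappa^2).\tag{5.6}$$

b) *Lower bound.* Let $\|w\|=1$ and $\|w^2\|=O(\kappa)$. Choose smooth functions $\chi_0,\chi_1,\chi_2$ on $[0,\pi]$ with $\sum\chi_i^2=1$ and $|\chi_i'|\lesssim\delta^{-1}$, supported respectively in $[0,2\delta)$, $(\delta,\pi-\delta)$, and $(\pi-2\delta,\pi]$. For $\alpha\in\{0,1,2\}^3$ put $w_\alpha=w\prod_i\chi_{\alpha_i}(x_i)$. Expanding the gradients (IMS localization, cf. [7]) gives
$$B_\kappa(w)\ge\sum_\alpha B_\kappa(w_\alpha)-O(\delta^{-2}),\qquad\sum_\alpha w_\alpha^2=w^2.$$

Let $j$ be the number of entries of $\alpha$ different from $1$. Then $w_\alpha$ extends by zero to a product of $j$ half-lines and $3-j$ lines, so $B_\kappa(w_\alpha)\ge-j\kappa^2\|w_\alpha\|^2$. We use this for $j=0,1,3$. For $j=2$ we apply (5.3), rescaled, on every cross section of the corresponding edge $\ell$:
$$B_\kappa(w_\alpha)+\nu\kappa^2\|w_\alpha\|^2\ge-\gamma\int U_\ell w_\alpha^2.$$

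Let $\Omega'=(2\delta,\pi-2\delta)^3$, and let $D$ be the union of the eight corner cubes of side $2\delta$. Summing over $\alpha$ and using $\nu\ge1$, we find
$$B_\kappa(w)+\nu\kappa^2\ge\kappa^2\int_{\Omega'}w^2-\gamma\int Uw^2-2\kappa^2\int_Dw^2-O(\kappa^{8/5}).$$
The corner term is $O(\kappa^2|D|^{1/2}\|w^2\|)=O(\kappa^{9/5})$. Completing the square therefore gives
$$\tilde J(w)\ge-\nu\kappa^2-\frac\gamma2\|U\|^2+\kappa^2\int_{\Omega'}w^2+\frac\gamma2\|w^2-U\|^2-o(\kappa^2).\tag{5.7}$$

c) Apply (5.7) to $w_N$. Proposition 4.1 and (5.6) imply
$$\int_{\Omega'}w_N^2\to0,\qquad\|w_N^2-U\|=o(\kappa).$$
Since $u_N=(1+o(1))w_N^2$ uniformly, and $\|U\|\asymp\kappa$ by (5.5), statements 1 and 2 follow.

d) The tube $\Sigma_R$ has volume $O(R^2\kappa^{-2})$. By statement 2 and the Cauchy–Schwarz inequality, $\int_{\Sigma_R}|u_N-U|\to0$. The restriction of $U_\ell\,dx$ to $\{|y|<R/\kappa\}$ converges weakly to $\gamma^{-1}\int_{|y|<R}\varphi^2$ times length measure on $\ell$, and its mass in the rest of $\Sigma_R$ tends to zero. This proves statement 3.

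If $\theta=1$, the masses of both $u_N$ and $U$ outside $\Sigma_R$ tend to $1-\theta_R$, which is arbitrarily small for large $R$. This proves statement 4. □

**Corollary 5.3.** *Let $n=3$ and let $\sigma_N$ be bounded. Then $u_N\to u^0$ in probability if and only if $\sigma_N^2\log N\to0$. This holds both for $L^2$ convergence and for weak convergence of measures.*

*Proof.* Sufficiency is Theorem 4.2 with $\beta=0$. If the condition fails, then $\kappa_N\to\beta\in(0,\infty]$ along a subsequence. For finite $\beta$ the limit along it is $u^\beta\ne u^0$. For $\beta=\infty$ the mass in every compact subset of $\Omega$ tends to zero. □

## 6. Practical aspects

The residual gives no warning of the collapse. Fix $\sigma_N=\sigma>0$, and let $r(u)=\sum_k(\langle u,e_k\rangle-b_k)^2$. Then
$$r(u_N)-r(u^\dagger)=\|S_N(u_N-u^\dagger)\|^2-\frac2\gamma\int\xi(u_N-u^\dagger).$$
Lemmas 3.2–3.4 and Proposition 4.1 give $\|\nabla\sqrt{u_N}\|^2=O(c+\Lambda^2)=O(N)$ in probability. Proposition 3.5 then gives $\int\xi u_N=O(N)$, while $\int\xi u^\dagger=O(1)$. Thus the two residuals differ by $O(N)$ in probability. The standard deviation of $r(u^\dagger)$ is of order $N^{3/2}$, so a $\chi^2$ test of the residual asymptotically treats the collapsed restoration as it treats the true image.

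A natural remedy is to add $4\kappa_N\int_{\partial\Omega}u$ to the performance index. This replaces the Neumann condition in the eigenvalue problem by a Robin condition. When $\kappa_N\to\beta<\infty$, the added term cancels the boundary term in (4.1), and the proof of Theorem 4.2 gives the limit $u^0$. The results of [8] suggest that it also restores convergence at a fixed noise level, but our estimates are not fine enough to prove this.

*Remarks.* 1) For $C>C_*$, the remaining mass $1-\theta$ approaches the boundary but stays outside the edge layers. We have not determined its limiting distribution on $\partial\Omega$.

2) The divergence in (1.1) is logarithmic, so the collapse sets in slowly when $C\sigma$ is small. Our theorems concern cosine data without blur and a fixed penalty constant. They do not cover a penalty selected from the data, as in the tolerance model of [15].
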